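\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QSZK}{\mathsf{QSZK}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\asym}{asym}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Measuring the signs is computationally hard\\ for Pauli shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
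\maketitle

\begin{abstract}
With adaptive two-copy measurements, $O(n)$ copies of an $n$-qubit state yield a classical record of all $4^n$ of its Pauli expectation values. The known protocols spend exponential time deciding what to measure, and Chen, Gong, and Zhang asked whether this is inherent.

We show that, under assumptions on learning parity with noise (LPN), the measurement itself is hard, even when post-processing is free. If LPN with linearly many samples takes exponential time, then so does every sample-optimal protocol that measures $o(n)$ copies at a time in explicit bases. Unless LPN reduces to quantum statistical zero knowledge, no $\mathrm{poly}(n,1/\epsilon)$-time measurement achieves error $\epsilon$, even if it entangles all the copies. The latter rests on an unconditional theorem: every joint measurement of noisy eigenstates of a random Pauli operator destroys their overall sign. In contrast, at error $0.8$ a single nonadaptive Clifford measurement on $O(n)$ copies solves the task in polynomial time.
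\end{abstract}

\section{Introduction}

Classical shadows let an experimenter measure first and choose the observables later~\cite{aaronson,hkp20}. The Pauli strings $\cP_n=\{I,X,Y,Z\}^{\otimes n}$ are the basic example of an exponentially large family for which one would like to do this. Their magnitudes pose no difficulty. Bell sampling on $O(n/\epsilon^4)$ copies of $\sigma$ takes polynomial time, and any $|\tr(P\sigma)|$ can be read off from the outcomes~\cite{hkp21}.

The signs can be learned with the same number of copies~\cite{cgy,kgkb}. One uses the Bell outcomes to find a state whose Pauli coefficients are large wherever those of $\sigma$ are, and then measures $\sigma$ against it. Chen, Gong, and Zhang~\cite{cgz} proved that two-copy protocols cannot avoid such an adaptive step. They noted that the step takes exponential time in the known protocols, and asked whether it must. Chen, Gong, and Ye~\cite{cgy} had earlier asked whether Pauli shadow tomography has any computational-statistical gap. Behind both lies a broader question:
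\begin{center}
{\em Can an efficient measurement record all Pauli expectation values of an unknown state?}
\end{center}
Listing $4^n$ numbers takes exponential time for a trivial reason, so we separate measuring from decoding.

\begin{problem}[Pauli shadows]\label{prob}
Given $T$ copies of an unknown $n$-qubit state $\sigma$, output a classical string $z$. There must be a decoder $\mathcal D$ such that, for every $\sigma$ and every $P\in\cP_n$, we have $|\mathcal D(z,P)-\tr(P\sigma)|\le\epsilon$ with probability at least $0.99$.
\end{problem}

\noindent The \emph{measurement time} counts all classical and quantum operations until $z$ is output. Our lower bounds allow $\mathcal D$ unlimited time. A \emph{$k$-copy protocol} applies adaptively chosen POVMs to at most $k$ fresh copies at a time and keeps only classical data in between.

In LPN with dimension $m$ and bias $\beta\in(0,1)$, there is a uniform secret $s\in\F_2^m$. Each sample consists of a uniform $a\in\F_2^m$ and a label $b\in\{\pm1\}$ with $\E[b\mid a]=\beta(-1)^{a\cdot s}$. The search problem is to find $s$. The decision problem is to tell such samples from samples with independent uniform labels.

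\begin{theorem}\label{thm:general}
Fix $\beta\in(0,1)$. Suppose that Problem~\ref{prob} can be solved with measurement time $\mathrm{poly}(n)$ in either of the following settings:
\begin{enumerate}
\item[(a)] $\epsilon=o(1/\log n)$, with no restriction on the measurement;
\item[(b)] $\epsilon<\beta$, by an $(n/5)$-copy protocol.
\end{enumerate}
Then decisional LPN with bias $\beta$ and polynomially many samples reduces in randomized polynomial time to a problem in $\QSZK$.
\end{theorem}

\noindent Here $\QSZK$ is the class of problems with quantum statistical zero-knowledge proofs~\cite{watrous}. Assuming that no such reduction exists is stronger than the usual LPN assumption. A reduction to statistical zero knowledge is known at the very low noise rate $O(\log^2 m/m)$~\cite{blvw}, and we know of none at constant noise. The hypothesis of the theorem would also give $\QSZK$ refutations of random XOR formulas far below the known thresholds (Remark~\ref{rem:xor}).

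For protocols of the kind in~\cite{cgy,kgkb}, a standard assumption suffices and the bound is exponential. Call a protocol \emph{explicit} if, for each POVM $\{F_y\}$ that it applied and the outcome $y$ that it saw, the \emph{snapshot} $F_y/\tr F_y$ can be prepared from the transcript within the protocol's time bound. This holds when one applies a circuit to the copies and measures them in the computational basis. It also holds for a Bell measurement against a state $\tau$ that the protocol prepares, since the snapshots are then Pauli conjugates of $\tau^{\mathsf T}$.

\begin{theorem}\label{thm:explicit}
Fix $\epsilon<\beta<1$. Suppose that an explicit $k$-copy protocol solves Problem~\ref{prob} with $T$ copies and measurement time $t$, where $g\coloneqq k+\log T=o(n)$. Then search LPN with dimension $\lfloor n/4\rfloor-1$, bias $\beta$, and $T+O(n)$ samples can be solved with probability $2/3$ in quantum time $t\cdot2^{O(n/\log(n/g))}$.
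\end{theorem}

\noindent LPN with $O(m)$ samples is the problem of decoding a random linear code of constant rate, and the \emph{exponential LPN assumption} says that it takes time $2^{\Omega(m)}$. Under this assumption for quantum algorithms, an explicit protocol with $T=O(n)$ and $k=o(n)$ needs time $2^{\Omega(n)}$ at every constant error $\epsilon<1$. This answers the question of~\cite{cgz} for such protocols. Even with $T=\mathrm{poly}(n)$ and $k\le n^{0.99}$, time $2^{o(n/\log\log n)}$ would beat Lyubashevsky's algorithm~\cite{lyu}, which has not been asymptotically improved~\cite{klm}.

Some restriction on $\epsilon$ or $k$ is necessary in both theorems.

\begin{theorem}\label{thm:upper}
For $\epsilon=0.8$, Problem~\ref{prob} is solved by one nonadaptive, randomly chosen Clifford measurement on $O(n)$ copies. The measurement and the decoder run in time $\mathrm{poly}(n)$, and with probability $0.99$ all $4^n$ estimates are accurate simultaneously.
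\end{theorem}

\noindent At this error, and under the assumption of Theorem~\ref{thm:general}, the number of copies that an efficient protocol must measure jointly is therefore $\Theta(n)$.

To our knowledge, these are the first lower bounds on the measurement time of Pauli shadow tomography, and Theorem~\ref{thm:upper} is the first polynomial-time protocol for all of $\cP_n$ at a constant error below $1$. The closest algorithms are those of King, Gosset, Kothari, and Babbush~\cite{kgkb}, with a polynomial-time decoder but measurement time $2^{O(n)}$, and of Li~\cite{li}, who handles any list of $M$ Paulis given in advance in time $\mathrm{poly}(n,M,1/\epsilon)$. Cryptographic lower bounds are known for observables given by general circuits~\cite{aaronson,cglr}; see also~\cite{minimal} on classical shadows and quantum cryptography. Deciding whether a state has a large nontrivial Pauli coefficient is also hard~\cite{cifuentes}. That says nothing about measurement time, since Bell sampling records the answer efficiently.

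\section{Proofs of the main results}

\subsection{Preliminaries}

Logarithms are binary and $n$ is sufficiently large. We write $\E_P$ for the average over $\cP_n\setminus\{I\}$, and define $\omega(P,Q)=\pm1$ by $PQ=\omega(P,Q)QP$. We identify subsets of $[T]$ with vectors in $\F_2^T$ and call them even or odd according to their size. A random set of \emph{density} $\delta$ contains each element independently with probability $\delta$.

On $T$ registers of $n$ qubits, let $P_i$ be $P$ acting on register $i$, and let $P^u=\prod_{i\in u}P_i$. Then
\begin{equation}\label{eq:comm}
P^uQ^v=\omega(P,Q)^{u\cdot v}\,Q^vP^u.
\end{equation}
We will use the following operator form of Lindsey's lemma.

\begin{lemma}\label{lem:mix}
For any operators $X_P,Y_Q$ indexed by $\cP_n$,
\[
\Bigl\|\sum_{P,Q}\omega(P,Q)X_PY_Q\Bigr\|\le2^n\Bigl(\sum_P\|X_P\|^2\Bigr)^{1/2}\Bigl(\sum_Q\|Y_Q\|^2\Bigr)^{1/2}.
\]
In particular, $\|\E_{P,Q}\,\omega(P,Q)X_PY_Q\|\le\xi\coloneqq2^n/(4^n-1)$ for contractions. Moreover, for every state $\psi$ and every odd $u$,
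\begin{equation}\label{eq:odd}
\sum_{P\in\cP_n}\tr(P^u\psi)^2\le2^n.
\end{equation}
\end{lemma}

\begin{proof}
The $4^n\times4^n$ sign matrix $\omega$ has orthogonal rows, so $\omega\otimes I$ has norm $2^n$. Evaluating it between the vectors $(X_P^\dagger|\phi\rangle)_P$ and $(Y_Q|\phi'\rangle)_Q$ gives the first claim. For the last, put $c_P=\tr(P^u\psi)$ and $A=\sum_Pc_PP^u$. By~\eqref{eq:comm} and the first claim, $\|A^2\|\le2^n\sum_Pc_P^2$. On the other hand, $(\sum_Pc_P^2)^2=\tr(A\psi)^2\le\|A^2\|$.
\end{proof}

A random set $R\subseteq[T]$ is \emph{$\theta$-spread} if $\Pr[K\subseteq R]\le\theta^{|K|}$ for every $K$. The next lemma comes from work on sunflowers~\cite{alwz,rao}. We include a proof, using the minimal fragments of Park and Pham~\cite{parkpham}.

\begin{lemma}[Spread lemma]\label{lem:spread}
Let $r$ be a positive integer and let $R\subseteq[T]$ be $\theta$-spread with $\theta\le1/(64r)$. A random set of density at least $1/2$ contains a set in the support of $R$, except with probability $T(2/3)^r$.
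\end{lemma}

\begin{proof}
Let $W$ have density $\gamma=1/(2r)$, independently of $R$. Among the support sets $R'\subseteq R\cup W$ with $|R'|\le|R|$, choose one that minimizes $|R'\setminus W|$, and put $F=R'\setminus W\subseteq R$.

Suppose that $|F|=j\ge1$ and $|R|\le2j$. Let $Z=W\cup F$, and let $R_Z$ be a smallest support set inside $Z$, chosen as a function of $Z$. Then $|R_Z|\le|R'|\le|R|\le2j$ and $R_Z\setminus W\subseteq F$, so minimality gives $F\subseteq R_Z$. Thus each $Z$ leaves at most $4^j$ choices for $F$. For fixed $Z$ and $F$, we have $\Pr[W=Z\setminus F]\le\gamma^{-j}\Pr[W=Z]$ and $\Pr[F\subseteq R]\le\theta^j$. This case therefore has probability at most $(4\theta/\gamma)^j\le8^{-j}$, and
\[
\E|F|\le\tfrac12\E|R|+\sum_{j\ge1}j8^{-j}\le\tfrac12\E|R|+\tfrac16.
\]
If $\emptyset$ is a support set then $F=\emptyset$, and otherwise $\E|R|\ge1$. Either way, $\E|F|\le\frac23\E|R|$.

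Given $W$, the set $F$ is again $\theta$-spread, so we can repeat the step with fresh sets $W$. After $r$ steps the expected size is at most $T(2/3)^r$. If the last set is empty, the union of the $r$ sets $W$ contains a support set of $R$. This union has density at most $1/2$.
\end{proof}

\subsection{Every measurement loses the sign}\label{sec:hiding}

For $P\ne I$, $\delta\in(0,1]$, and $b\in\{\pm1\}^T$, let
\[
\rho_{P,b}=\bigotimes_{i=1}^T\frac{I+\delta b_iP}{2^n}.
\]
Consider the following distinguishing task with post-measurement information, in the sense of~\cite{bww}. We receive either $\rho_{P,b}$ or $\rho_{P,-b}$, for uniformly random $P$ and $b$, and must measure it. We are then told $P$ and $b$, and must say which state we received.

\begin{theorem}\label{thm:hiding}
Let $n\le T\le2^{n/60}$. Fix any POVM on the $T$ registers and let $p_{P,b}$ be its outcome distribution on $\rho_{P,b}$. Then $\E_{P,b}\TV(p_{P,b},p_{P,-b})$ is at most
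\begin{enumerate}
\item[(a)] $1/T$, if $\delta\le1/(2500\log T)$;
\item[(b)] $2^kT\sqrt\xi$, for every $\delta$, if the POVM is that of a $k$-copy protocol.
\end{enumerate}
\end{theorem}

\noindent Part (b) is close to the calculation in~\cite{cgz}, with the random signs $b$ taking away the benefit of adaptivity. The main work is in part (a), where $T$ can be far larger than $n/\delta^2$.

We first pass from measurements to states. For a state $\psi$ on the $T$ registers, let $\mu_P=\mu_P^\psi$ be the distribution of the outcomes $e\in\{\pm1\}^T$ of measuring $P_1,\dots,P_T$. Let $\mu_{P,S}$ be its marginal on $S$. Write $\chi_u(e)=\prod_{i\in u}e_i$, and let $\mathrm{flip}_u$ negate the coordinates in $u$. For $R$ disjoint from $u$, define
\[
\pred(u,R)=\E_P\max_{|h|\le1}\E_{e\sim\mu_P}[\chi_u(e)h(e|_R)],
\qquad
\asym(u,S)=\E_P\TV(\mu_{P,S},\mathrm{flip}_u\mu_{P,S}).
\]
The distance in $\asym(u,S)$ equals the largest mean of a $[-1,1]$-valued function of $e|_S$ that changes sign under $\mathrm{flip}_u$. Finally, with $S$ of density $\delta$, set
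\[
\Delta(\psi)=\E_S\asym([T],S).
\]

\begin{proposition}\label{prop:sym}
If $n\le T\le2^{n/60}$ and $\delta\le1/(2500\log T)$, then every state has $\Delta\le4/T^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hiding}]
Write the POVM elements as $2^{nT}w_z\psi_z$, where the $\psi_z$ are states and $\sum_zw_z=1$. Since $I+\delta b_iP=(1-\delta)I+\delta(I+b_iP)$,
\[
p_{P,b}(z)=w_z\,\E_S\bigl[2^{|S|}\mu^{\psi_z}_{P,S}(b|_S)\bigr].
\]
The triangle inequality gives $\E_{P,b}\TV(p_{P,b},p_{P,-b})\le\sum_zw_z\Delta(\psi_z)$, so (a) follows from Proposition~\ref{prop:sym}.

For (b), we may take $z$ to be the full transcript. Then $\psi_z$ is a product over blocks of at most $k$ registers, and so is $\mu_P$. By Fourier expansion, negating the outcomes of one block moves their distribution by at most $\sum_u|\tr(P^u\psi_z)|$ in total variation, where $u$ runs over the odd subsets of the block. By~\eqref{eq:odd}, each term has average at most $\sqrt\xi$. Summing over the blocks gives $\Delta(\psi_z)\le2^kT\sqrt\xi$.
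\end{proof}

It remains to prove Proposition~\ref{prop:sym}. We will show that, for a suitably extremal state, a sparse random subset of the outcomes is nearly uniform subject to \emph{even} parity constraints. Such a distribution is unchanged when all signs are reversed.

Put $\ell=1+3\log T$. Let $D(\psi)$ be the span of all $v$ with $|v|\le\ell$ such that $P^v\psi=\pm\psi$ for every $P$, where the sign may depend on $P$. Every $v\in D(\psi)$ has this last property, so $\chi_v$ is constant under each $\mu_P$. By~\eqref{eq:comm}, $v$ is even. Each $\mu_P$ is invariant under $\mathrm{flip}_v$, because $Q^v\psi Q^v=\psi$ for a $Q$ that anticommutes with $P$.

With $H$ denoting Shannon entropy, consider the potential
\[
\Phi(\psi)=\Delta(\psi)+T^{-3}\dim D(\psi)-T^{-6}\,\E_PH(\mu_P^\psi).
\]
The conditions defining $D$ are closed, so $\Phi$ is upper semicontinuous. \emph{For the rest of this subsection, $\psi$ maximizes $\Phi$}, and $D$, $\pred$, and $\asym$ refer to $\psi$.

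The first lemma is a monogamy statement. The entropy term serves to exclude mixtures of states with different patterns of correlation, an idea familiar from information-theoretic de Finetti theorems~\cite{bh}.

\begin{lemma}\label{lem:mono}
If $R$ is disjoint from $u\cup S$, then $\pred(u,R)\cdot\asym(u,S)\le T^{-13}$.
\end{lemma}

\begin{proof}
A \emph{test} is an operator $G=\E_PG_P$ with $G_P=g_P(P_1,\dots,P_T)$ and $g_P\colon\{\pm1\}^T\to[-1,1]$. For states $\phi,\phi'$, put
\[
d(\phi,\phi')=\E_P\|\mu_P^\phi-\mu_P^{\phi'}\|_1=\max_{\text{tests }G}\tr\bigl(G(\phi-\phi')\bigr).
\]
The function $\Delta$ is convex, and it is $1$-Lipschitz with respect to $d$.

Let $X$ be a test with functions of the form $\chi_u(e)h_P(e|_R)$ and $\tr(X\psi)=x\coloneqq\pred(u,R)$. Average these functions over $\mathrm{flip}_v$ for $v\in D$. This preserves their form and their means, and it makes $X$ commute with $Q^v$ for all $Q$ and all $v\in D$. Let $Y$ be a test with $\tr(Y\psi)=y\coloneqq\asym(u,S)$, whose functions depend only on $e|_S$ and change sign under $\mathrm{flip}_u$.

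Since $R\cap S=\emptyset$, we have $X_PY_Q=\omega(P,Q)Y_QX_P$. For any test $G$, the operators $X_P$ and $G_Q$ commute whenever $P$ and $Q$ do, so $[X,G]=-\E_{P,Q}\,\omega(P,Q)[X_P,G_Q]$. Lemma~\ref{lem:mix} now gives
\[
\|XY\|\le\xi,\qquad\|[X,G]\|\le2\xi.
\]

Measure $X$ weakly, with Kraus operators $M_\pm=\sqrt{(I\pm X/2)/2}$. The outcomes have probabilities $\pi_\pm=\frac12\pm\frac x4$, and the resulting states $\psi_\pm$ satisfy $D(\psi_\pm)\supseteq D$. The Taylor coefficients $c_j$ of $\sqrt{1+\lambda}$ obey $j|c_j|\le\frac12$, and $\|[X^j,G]\|\le2j\xi$. Hence $\|[M_\pm,G]\|\le\xi$, and
\begin{equation}\label{eq:weak}
\bigl|\pi_\pm\tr(G\psi_\pm)-\tfrac12\tr(G\psi)\mp\tfrac14\tr(XG\psi)\bigr|\le\xi.
\end{equation}
Adding the two cases shows that $\bar\psi=\pi_+\psi_++\pi_-\psi_-$ has $d(\bar\psi,\psi)\le2\xi$. Taking $G=Y$ in~\eqref{eq:weak} shows that
\[
d(\psi_+,\psi_-)\ge\frac{y}{2\pi_-}-\frac{y}{2\pi_+}-O(\xi)\ge xy-O(\xi).
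\]

Write $\bar H(\phi)=\E_PH(\mu_P^\phi)$. By Pinsker's and Jensen's inequalities,
\[
\bar H(\bar\psi)-\sum_\pm\pi_\pm\bar H(\psi_\pm)\ge\tfrac12\pi_+\pi_-\,d(\psi_+,\psi_-)^2\ge\tfrac3{32}\,d(\psi_+,\psi_-)^2.
\]
Distributions on $\{\pm1\}^T$ at total variation distance $\eta$ differ in entropy by at most $\eta T+2\sqrt\eta$, so $|\bar H(\bar\psi)-\bar H(\psi)|=O(T\sqrt\xi)$. As $\psi$ maximizes $\Phi$,
\[
0\ge\sum_\pm\pi_\pm\Phi(\psi_\pm)-\Phi(\psi)\ge-2\xi+T^{-6}\Bigl(\tfrac3{32}\,d(\psi_+,\psi_-)^2-O(T\sqrt\xi)\Bigr).
\]
Since $\xi\le2T^{-60}$, this gives $d(\psi_+,\psi_-)^2=O(T^{-29})$, and thus $xy\le T^{-13}$.
\end{proof}

Next we show that a short parity which can be predicted from many different places is already constant.

\begin{lemma}\label{lem:inD}
Let $|u|\le\ell$, and let $R$ be a $4\delta$-spread random set, disjoint from $u$, that always satisfies $\pred(u,R)\ge T^{-6}$. Then $u\in D$.
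\end{lemma}

\begin{proof}
Lemma~\ref{lem:spread} applies with $r=\lceil9\log T\rceil$. So a random set of density at least $1/2$ contains a support set of $R$, except with probability $T^{-4}$. We establish three facts.

First, $u$ is even. With positive probability, a set of density $1/2$ and its complement both contain support sets, so there are two disjoint support sets $R_1,R_2$. If $u$ were odd, then $\chi_u(e)h(e|_{R_2})$ would change sign under $\mathrm{flip}_u$. We would get $\pred(u,R_1)\cdot\asym(u,u\cup R_2)\ge T^{-12}$, contrary to Lemma~\ref{lem:mono}.

Second, $u$ is orthogonal to $D$. Let $v\in D$ have size at most $\ell$. As $4\delta\ell<1$, some support set $R_1$ avoids $v$. If $u\cdot v=1$, then $\mathrm{flip}_v$ negates $\chi_u(e)h(e|_{R_1})$ and preserves $\mu_P$. This would force $\pred(u,R_1)=0$.

Third, for $S$ of density $\delta$, we have $\E_S\asym(u,S)\le T^{-4}+T^{-7}$. Indeed, the complement of $S$ contains a support set except with probability $T^{-4}$, and in that case Lemma~\ref{lem:mono} applies.

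By the first two facts and~\eqref{eq:comm}, the operators $Q^u$ for $Q\in\cP_n$ commute with each other and with all $P^v$ for $v\in D$. Measure all of them. Every resulting state $\psi'$ has $D(\psi')\supseteq D\cup\{u\}$. The average of these states is $4^{-n}\sum_QQ^u\psi Q^u$, whose outcome distributions are $\frac12(\mu_P+\mathrm{flip}_u\mu_P)$. By convexity and the triangle inequality, $\E\,\Delta(\psi')\ge\Delta(\psi)-\E_S\asym(u,S)$. If $u\notin D$, then
\[
\E\,\Phi(\psi')-\Phi(\psi)\ge-(T^{-4}+T^{-7})+T^{-3}-T^{-5}>0,
\]
which contradicts maximality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Fix $i\in[T]$, let $S$ have density $\delta$, and put $A=S\cap[i-1]$. Say that $i$ is \emph{determined} if some $u\in D$ satisfies $i\in u\subseteq A\cup\{i\}$. Say that $i$ is \emph{bad} if it is not determined and $\pred(\{i\},A)\ge T^{-3}$. We claim that $i$ is bad with probability less than $T^{-3}$.

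Suppose otherwise. For $J'\subseteq J\subseteq[i-1]$, let $\mathcal E(J,J')$ be the event that
\[
i\text{ is bad},\qquad J\subseteq A,\qquad\pred(J'\cup\{i\},A\setminus J)\ge2^{-|J|}T^{-3}.
\]
Choose $(J,J')$ to maximize $(2\delta)^{-|J|}\Pr[\mathcal E(J,J')]$. The empty pair shows that the maximum is at least $T^{-3}$. It is also at most $2^{-|J|}$, so $2^{|J|}\le T^3$.

Let $K\subseteq[i-1]\setminus J$, and suppose that $\mathcal E(J,J')$ holds and $K\subseteq A$. Each predictor $h$ on $A\setminus J$ expands as $\sum_{K'\subseteq K}\chi_{K'}h_{K'}$, where $|h_{K'}|\le1$ and $h_{K'}$ does not depend on the coordinates in $K$. So $\mathcal E(J\cup K,J'\cup K')$ holds for some $K'\subseteq K$. By the choice of $(J,J')$,
\[
\Pr[K\subseteq A\mid\mathcal E(J,J')]\le2^{|K|}(2\delta)^{|K|}.
\]
Thus, conditioned on $\mathcal E(J,J')$, the set $R=A\setminus J$ is $4\delta$-spread. Lemma~\ref{lem:inD} gives $J'\cup\{i\}\in D$. But then $i$ is determined whenever $\mathcal E(J,J')$ holds, a contradiction. This proves the claim.

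With probability at least $1-T^{-2}$, no index is bad. Fix such an $S$, and generate a string on $S$ in increasing order of indices. If $i$ is determined, with witness $u$, choose $e_i$ so that $\chi_u$ takes its constant value under $\mu_P$. Otherwise choose $e_i$ uniformly. The resulting distribution $\nu_P$ is uniform on the solutions of a system of even parity constraints, so it is invariant under $\mathrm{flip}_{[T]}$.

Compare the conditional laws of $e_i$ under $\mu_{P,S}$ and $\nu_P$, given the earlier coordinates. At a determined index they agree. At any other index their distance, averaged over $P$ and $\mu_P$, is $\frac12\pred(\{i\},S\cap[i-1])<\frac12T^{-3}$. Hence $\E_P\TV(\mu_{P,S},\nu_P)\le\frac12T^{-2}$, and $\asym([T],S)\le T^{-2}$. It follows that $\Delta(\psi)\le2T^{-2}$. For an arbitrary state $\phi$,
\[
\Delta(\phi)\le\Phi(\phi)+T^{-5}\le\Phi(\psi)+T^{-5}\le2T^{-2}+T^{-2}+T^{-5}\le4T^{-2}.\qedhere
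\]
\end{proof}

\subsection{Proof of the lower bound for arbitrary measurements}

We reduce to the following promise problem. Given two quantum circuits with classical outputs, decide whether their output distributions have total variation distance at least $2/3$ or at most $1/3$. This is a special case of quantum state distinguishability, which lies in $\QSZK$~\cite{watrous}. Running a learner on labels that may be random is a standard device in classical learning theory~\cite{dls,kl}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For LPN in dimension $m$, use the protocol on $n=2m$ qubits. Let $T=\mathrm{poly}(m)$ be its number of copies, padded so that $T\ge m$. In case (a), let $\delta$ be the largest power of two below $1/(2500\log T)$. In case (b), let $\delta=1$. In both cases $\beta\delta>\epsilon$.

Given samples $(a_i,b_i)_{i\le T}$, choose a uniform $Q\in\cP_m\setminus\{I\}$. Output the two circuits $\mathcal C_+$ and $\mathcal C_-$ that prepare
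\[
\bigotimes_{i=1}^T\Bigl(\proj{a_i}\otimes\frac{I\pm\delta b_iQ}{2^m}\Bigr),
\]
run the protocol on this state, and return $z$. They have polynomial size. Let $\Gamma$ be the distance between their output distributions.

Suppose that the labels are uniform. For fixed $a_1,\dots,a_T$, the protocol induces a POVM on the second halves of the registers, and this POVM does not depend on $Q$ or $b$. Theorem~\ref{thm:hiding}, for registers of $m$ qubits, gives $\E\,\Gamma\le1/T$ in case (a) and $\E\,\Gamma=O(T2^{2m/5-m/2})$ in case (b). So $\Gamma\le1/3$ with probability $1-o(1)$.

Suppose instead that the labels come from a secret $s$, and put $P=Z^{s_1}\otimes\dots\otimes Z^{s_m}\otimes Q$. Averaged over the samples, the input to the protocol is exactly $T$ copies of $(I\pm\beta\delta P)/2^n$. Since $\beta\delta>\epsilon$, the sign of $\mathcal D(z,P)$ identifies the circuit with probability at least $0.99$. Hence $\E\,\Gamma\ge0.98$, and $\Gamma\ge2/3$ with probability at least $0.94$.
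\end{proof}

\begin{remark}\label{rem:xor}
The argument does not need the $a_i$ to be uniform. Given any system of at least $T^3$ parity equations in $m$ variables, draw $T$ of them with replacement. If some assignment satisfies a $(1+\beta)/2$ fraction of the system, the protocol again sees independent copies of a state with $\pm\tr(P\sigma)\ge\beta\delta$, so $\Gamma\ge2/3$ with probability at least $0.94$. If the right-hand sides are random, then with probability $1-o(1)$ no equation is drawn twice and $\Gamma\le1/3$. An efficient protocol would thus give $\QSZK$ refutations of random $K$-XOR with $m^{O(1)}$ equations, with an exponent independent of $K$. The known polynomial-size refutation witnesses need $m^{\Omega(K)}$ equations~\cite{gkm}.
\end{remark}

\subsection{Proof of the exponential lower bound}

The plan is to turn one informative snapshot into an unlimited supply of LPN samples. With many samples, LPN is subexponential by the theorem of Blum, Kalai, and Wasserman~\cite{bkw}: for every positive integer $h$, search LPN with bias at least $\gamma$ can be solved with probability $1-o(1)$ using $\mathrm{poly}(m,\gamma^{-2^h},2^{m/h})$ samples and time. Amplifying the samples before applying this theorem is an idea from~\cite{lyu,ahikv}. LPN has been placed in a random Clifford frame before, in~\cite{pqs}.

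\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $r=\lfloor n/4\rfloor$ and $\bar s=(s,1)\in\F_2^r$. If we write its label as a bit, an LPN sample is a vector $x\in\F_2^r$ drawn with probability $2^{-r}(1+\beta(-1)^{\bar s\cdot x})$. Choose a uniformly random $n$-qubit Clifford unitary $U$. For $q\in\F_2^r$, put
\[
W_q=U(Z^{q_1}\otimes\dots\otimes Z^{q_r}\otimes I)U^\dagger,\qquad P=W_{\bar s}.
\]
Convert each of $T$ samples into the state $U(\proj{x}\otimes I/2^{n-r})U^\dagger$ and run the protocol. Averaged over the samples, its input is $T$ copies of $(I+\beta P)/2^n$. So the law of the transcript depends on $U$ only through the signed Pauli $P$.

\emph{Some snapshot is informative.} Let $\tau_j$ be the snapshot of the $j$-th measurement, on $k_j\le k$ registers, and put $L_j^\pm=\tr(\tau_j(I\pm\beta P)^{\otimes k_j})$. Given the past, an outcome $y$ has probability $w_yL_j^\pm$ on input $(I\pm\beta P)/2^n$, where the weights $w_y=2^{-nk_j}\tr F_y$ sum to one. Therefore $L_j^+\ge1/(10T)$ for all $j$, except with probability $0.1$.

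Since $\beta>\epsilon$, the transcript distributions for the two inputs are at distance at least $0.98$. Their likelihood ratio $\prod_jL_j^-/L_j^+$ is then at most $1/2$ with probability at least $0.96$. In that case some factor is at most $1-1/(2T)$. So with probability at least $0.86$, some $j$ satisfies
\[
\frac1{20T^2}\le L_j^+-L_j^-=2\sum_{\text{odd }u\subseteq[k_j]}\beta^{|u|}\tr(P^u\tau_j).
\]
For this $j$, some odd $u$ has $|\tr(P^u\tau_j)|\ge\gamma\coloneqq2^{-k}/(20T^2)$.

\emph{Snapshots produce fresh samples.} For a pair $(j,u)$ with $u$ odd, prepare $\tau_j$. Apply $U^\dagger$ to each register in $u$, measure its first $r$ qubits, and add the results in $\F_2^r$. The sum $x$ has Fourier coefficients
\[
\theta_{j,u}(q)\coloneqq\E(-1)^{q\cdot x}=\tr(W_q^u\tau_j).
\]
Condition on $s$, $P$, and the transcript. For $q\notin\{0,\bar s\}$, the operator $W_q$ is, up to sign, uniform among the $4^n/2-2$ Pauli strings other than $I$ and $\pm P$ that commute with $P$. By~\eqref{eq:odd},
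\[
\E\sum_{j,u}\sum_{q\notin\{0,\bar s\}}\theta_{j,u}(q)^2\le T2^k\cdot2^r\cdot\frac{2^n}{4^n/2-2}=2^{-3n/4+o(n)}.
\]
With probability $1-o(1)$, this sum is at most $2^{-n/2}$. By Cauchy--Schwarz and Parseval, for every pair $(j,u)$ the law of $x$ is then within distance $2^{-n/4}$ of $2^{-r}(1+\theta_{j,u}(\bar s)(-1)^{\bar s\cdot x})$. This is LPN with the same secret and bias $\theta_{j,u}(\bar s)=\tr(P^u\tau_j)$.

\emph{Finding the secret.} For each of the at most $T2^k$ pairs, run the algorithm of~\cite{bkw} on these samples, once as they are and once with the labels negated. Take $h=\lceil\frac12\log(n/g)\rceil$. As $\log(1/\gamma)=O(g)$, each run uses
\[
2^{O(\sqrt{ng}+n/\log(n/g))}=2^{O(n/\log(n/g))}=2^{o(n)}
\]
steps and samples. The error of $2^{-n/4}$ per sample is thus negligible, and each sample costs time $t+\mathrm{poly}(n)$. With probability at least $0.86-o(1)$, one of the runs returns $s$. By Hoeffding's inequality and a union bound over all secrets, $O(n/\beta^2)$ unused LPN samples identify it among the candidates.
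\end{proof}

\subsection{Proof of the upper bound}

Label each $P\in\cP_n$ by $p\in\F_2^{2n}$, so that $\omega(P,Q)=(-1)^{[p,q]}$ for the symplectic form $[\cdot,\cdot]$. Suppose that vectors $v_p$ satisfy $v_p\cdot v_q=1+[p,q]$. By~\eqref{eq:comm}, the $4^n$ operators $P^{v_p}$ all commute. Each $v_p$ is odd, so $P^{v_p}$ is sensitive to the sign of $\tr(P\sigma)$. We remove the noise from this long parity with a code, built by the usual concatenation of a random inner code with a Reed--Solomon code (see~\cite{hamada} for quantum codes of this kind).

\begin{lemma}\label{lem:code}
For some $T=O(n)$, one can sample in polynomial time a subspace $C\subseteq C^\perp\subseteq\F_2^T$ and an affine map $p\mapsto v_p\in C^\perp$ with $v_p\cdot v_q=1+[p,q]$, such that the following holds. If $f\in\F_2^T$ has independent Bernoulli$(\eta)$ entries with $\eta\le0.105$, then a polynomial-time algorithm computes $v_p\cdot f$ from $p$ and the syndrome $c\mapsto c\cdot f$ on $C$, except with probability $8^{-n}$ over the code and $f$.
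\end{lemma}

\begin{proof}
We use the standard fact that a nondegenerate symmetric bilinear form over $\F_2$ has an orthonormal basis if it is not alternating, and a symplectic basis if it is. Let $\lambda$ be the least odd integer for which $N=2^\lambda-1$ satisfies $\lambda N\ge Kn$, where $K$ is a large constant. Take $N$ blocks of odd length $B=201\lambda$, indexed by the nonzero $\alpha\in\F_{2^\lambda}$. Then $T=NB=O(n)$.

\emph{Inner codes.} In each block, independently choose a uniformly random self-orthogonal subspace $C_\alpha$ of dimension $100\lambda$. The space $C_\alpha^\perp/C_\alpha$ has dimension $\lambda$ and contains the odd vector $\one$. So it has an orthonormal basis, with representatives $g_{\alpha,1},\dots,g_{\alpha,\lambda}$.

The even vectors of a block form a symplectic space. By symmetry, any vector other than $0$ and $\one$ lies in $C_\alpha^\perp$ with probability at most $2^{-100\lambda}$. There are at most $2^{0.494B}\le2^{99.3\lambda}$ vectors of weight at most $0.108B$, and $f$ has a larger weight in the block with probability $2^{-\Omega(\lambda)}$. Hence minimum-weight syndrome decoding fails with probability $2^{-\Omega(\lambda)}$, independently in each block. It takes time $2^{O(B)}=\mathrm{poly}(n)$. Call the combined output $\hat f$.

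\emph{Outer code.} Identify $\F_{2^\lambda}$ with $\F_2^\lambda$ through a basis that is orthonormal for the trace form. Let $\mathcal O\subseteq\F_2^{\lambda N}$ consist of the words $(h(\alpha))_\alpha$, where $h$ is a polynomial over $\F_{2^\lambda}$ of degree at most $2^{\lambda-2}$ with $h(0)=0$. It is self-orthogonal because $\sum_\alpha\alpha^j=0$ for $0<j<N$.

The space $\mathcal O^\perp/\mathcal O$ has dimension $\lambda(2^{\lambda-1}-1)\ge2n+1$ and contains the odd vector $\one$, whose orthogonal complement in it is symplectic. So there is a linear map $w\colon\F_2^{2n}\to\mathcal O^\perp$ with $w(p)\cdot\one=0$ and $w(p)\cdot w(q)=[p,q]$. Let $G\colon\F_2^{\lambda N}\to\F_2^T$ send the standard basis to the $g_{\alpha,i}$. This map preserves dot products, so
\[
C=G(\mathcal O)+\bigoplus_\alpha C_\alpha,\qquad v_p=G(\one+w(p))
\]
have the required orthogonality relations.

\emph{Decoding.} Define $y\in\F_2^{\lambda N}$ by $y_{\alpha,i}=g_{\alpha,i}\cdot(f+\hat f)$. The symbol $y_\alpha$ is zero in every correctly decoded block. We know $o\cdot y=G(o)\cdot(f+\hat f)$ for all $o\in\mathcal O$, and hence the power sums $\sum_\alpha\alpha^jy_\alpha$ for $1\le j\le2^{\lambda-2}$. The Berlekamp--Massey algorithm recovers $y$ from these if at most $2^{\lambda-3}$ symbols are nonzero. This fails with probability at most $2^N2^{-\Omega(\lambda N)}\le8^{-n}$. Finally, $v_p\cdot f=v_p\cdot\hat f+(\one+w(p))\cdot y$.
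\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:comm}, the operators $P^c$ and $P^{v_p}$, for $P\in\cP_n$ and $c\in C$, commute. Their labels are $p\otimes c$ and $p\otimes v_p$. The map $p\mapsto p\otimes v_p$ has degree at most two, so its values at vectors $p$ of weight at most two span all of its values. We can therefore find generators of the whole group in polynomial time, and measure them on $T$ copies with a Clifford circuit. Gaussian elimination then gives the outcome of any element of the group.

On $O(n)$ further copies, perform Bell sampling. With probability $0.995$, this gives every $|\tr(P\sigma)|$ to within $0.004$, in polynomial time per query~\cite{hkp21}. If the estimated magnitude for $P$ is below $0.795$, the decoder returns $0$, with error less than $0.8$.

Otherwise $|\tr(P\sigma)|\ge0.79$. Let $\varsigma$ be the sign of $\tr(P\sigma)$. Measuring $P$ on each of the $T$ copies would give outcomes $\varsigma(-1)^{f_i}$, where the $f_i$ are independent Bernoulli$(\eta)$ with $\eta\le0.105$. The operators $P^c$ and $P^{v_p}$ are functions of $P_1,\dots,P_T$. Since $c$ is even and $v_p$ is odd, their actual outcomes are jointly distributed as $(-1)^{c\cdot f}$ and $\varsigma(-1)^{v_p\cdot f}$. Lemma~\ref{lem:code} yields $v_p\cdot f$, and hence $\varsigma$. The decoder returns the estimated magnitude with this sign. A union bound over $\cP_n$ completes the proof.
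\end{proof}

\section{Discussion}

The magnitudes and the signs of Pauli expectation values can be learned from the same number of copies, but under the assumptions above only the magnitudes can be measured efficiently at small error. One range is left open. For unrestricted measurements we have an algorithm at $\epsilon=0.8$ and hardness at $\epsilon=o(1/\log n)$. The logarithm comes from the spread lemma, and we expect Theorem~\ref{thm:hiding}(a) to hold for a small constant $\delta$. At which constant error does the problem become easy?

It would also be good to know whether the stronger assumption in Theorem~\ref{thm:general} is needed. Our reduction from ordinary LPN prepares the same snapshot many times, which a measurement with many ancillas need not allow. Can general measurements be ruled out from LPN alone?

\end{document}
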